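# Hölder and logarithmic well-posedness of second order polyhedral evolution inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Evolution inclusions with convex graph are examined at a control that is not interior to the domain of the control–states multimap. The class considered is $\ddot y\in K$, $y\in D$ on a bounded time interval, where $K,D\subset\mathbb R^d$ are polytopes, $D$ has interior points, the initial state lies in a polytope, and the control measures the violation of the dynamics. A Hölder error bound in the uniform norm is proved whenever some exact solution never lies on three facets of $D$ at once. For $d\le2$ this covers every solvable problem, although no single exponent serves all planar problems. The condition is sharp. For each $\gamma>0$, a cube and a tetrahedron in $\mathbb R^3$ give a problem whose only solution meets three facets at one instant, and whose modulus of well-posedness has the exact order $(\log 1/\varepsilon)^{-\gamma}$. Corresponding rates are derived for a duality gap.

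**Keywords:** evolution inclusion; well-posedness; error bound; state constraint; semialgebraic set; duality

## 1. Introduction

Evolution inclusions with convex graph cover linear systems under convex constraints on the state, the velocity and the control. Mokhtar-Kharroubi (2023) treats them in the implicit form
$$(x(t),u(t),\dot x(t))\in E(t)\ \text{ a.e.},\qquad x(0)\in\Omega. \tag{1}$$
The sets $E(t)$ are closed and convex. For some $\omega\in L^\infty$, $\delta>0$ and $r\ge1$ they satisfy
$$\operatorname{int}E(t)\ne\varnothing,\qquad |c|\le\omega(t)(1+|a|)+\delta|b|^r\quad\text{for }(a,b,c)\in E(t). \tag{2}$$

Theorem 3 and Proposition 2 of that paper assert that the multimap $\Psi$ from controls to states is everywhere defined and locally Lipschitz. This needs a qualification. Conditions (2) allow $E(t)$ to contain state constraints, and they do not provide a state for every control. The underlying principle, due to Robinson (1976) and Ursescu (1975), applies at interior points of the domain of $\Psi$. We ask how much of the estimate survives at other points.

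A finite system of linear inequalities needs no interiority: the distance to its solution set is at most proportional to the residual (Hoffman, 1952). One might therefore expect at least a Hölder estimate when $E$ is a constant polyhedron. We determine the dimensions in which this is true for the system
$$\ddot y\in K,\qquad y\in D, \tag{3}$$
which describes a point with bounded acceleration moving between flat walls. The estimate always holds in dimensions one and two, and it can fail in every higher dimension. What matters is the number of walls that meet.

The closest results in control theory concern neighbouring feasible trajectories. Frankowska and Rampazzo (2000) obtain linear estimates under an inward pointing condition. Bettiol, Bressan and Vinter (2010, 2011) show that corners can degrade such estimates to $\varepsilon|\log\varepsilon|$. Inward pointing is not available for (3), since the acceleration does not act on the first derivative of a position constraint.

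In finite-dimensional convex optimization, Sturm (2000) obtains exponents $2^{-N}$ by taking one square root at each step of facial reduction. Our examples use this mechanism, with one step for each contact with a wall. Logarithmic error bounds are known for the exponential cone (Lindstrom, Lourenço and Pong, 2023), whereas all our data are polyhedral. Contacts that accumulate in finite time are classical for third order state constraints (Robbins, 1980).

Our positive result describes reachable states by finitely many polynomial arcs. This idea appears in Canny, Rege and Reif (1991) for planar motion with coordinatewise bounds on the acceleration. See also Dantam and Pouly (2020) for reachability without state constraints. To our knowledge, the error bound and the threshold proved here are new.

Throughout, $J=[0,T]$ and $|\cdot|$ is the Euclidean norm. We write
$$\|x\|_C=\max_J|x|,\qquad \|x\|_A=|x(0)|+\int_J|\dot x|.$$
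Polytopes are nonempty, bounded and convex. The vector $\mathbf 1$ has all coordinates equal to one. The letters $c,C$ denote positive constants that depend on the data, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Main assumptions and results

Let $K,D\subset\mathbb R^d$ and $\Omega\subset\mathbb R^{2d}$ be polytopes, with $\operatorname{int}D\neq\varnothing$. Write
$$D=\{y:g_i(y)\ge0\text{ for all }i\},\qquad g_i(y)=\langle n_i,y\rangle+c_i,\quad |n_i|=1,$$
with one inequality for each facet. The facets are called *walls*.

The state is $x=(y,v)$ and the control is scalar. With $B=[-1,1]^d$, put
$$E=\{((y,v),b,(y',v')):\ b\ge0,\ y\in D,\ y'\in v+bB,\ v'\in K+bB\}. \tag{4}$$
This constant polyhedron satisfies (2) for every $r\ge1$. Let $\Psi(u)$ be the set of absolutely continuous solutions of (1) and (4). Then $S:=\Psi(0)$ consists of the pairs $(y,\dot y)$ that solve (3) and start in $\Omega$.

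We assume $S\ne\varnothing$. Since $S\subset\Psi(u)$ for $u\ge0$, the Hausdorff modulus of $\Psi$ at zero is
$$m_C(\varepsilon)=\sup\{\operatorname{dist}_C(x,S):\ x\in\Psi(u),\ \|u\|_{L^1}\le\varepsilon\}.$$
Define $m_A\ge m_C$ in the same way with $\|\cdot\|_A$. Our lower bounds use constant controls, so all the estimates remain valid with $L^r$ in place of $L^1$, for $1\le r\le\infty$.

The decisive condition is the following.

**Condition (W).** There is $\bar x=(\bar y,\dot{\bar y})\in S$ such that $\bar y(t)$ lies on at most two walls for every $t\in J$.

It holds automatically when $d\le2$. The results fall into three parts.

(I). For an inclusion with convex graph, a semialgebraic description of the states at two instants gives a Hölder error bound for whole trajectories (Theorem 1).

(II). Under (W), $m_C(\varepsilon)\le C\varepsilon^\alpha$ for some $\alpha>0$ (Theorem 2). In the plane the best exponent can be $2^{-N}$ for any $N\ge1$ (Theorem 3). For every $d\ge3$ and $\gamma>0$ there are data with $m_C\asymp m_A\asymp(\log1/\varepsilon)^{-\gamma}$ (Theorem 4).

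(III). Under (W), the duality gap for a convex Lipschitz cost decreases at least as a power of the size of the multiplier. With three walls it can decrease only logarithmically (Proposition 2).

The exponent in Theorem 2 is not explicit. We do not claim that the logarithmic rates are the worst possible for $d\ge3$.

## 3. The preliminaries

We use two standard facts; see Bochnak, Coste and Roy (1998) and van den Dries and Miller (1996).

- **(S1)** A set defined from semialgebraic sets by a first order formula over $\mathbb R$ is semialgebraic.
- **(S2)** A semialgebraic function on a bounded interval is continuous outside a finite set. On each side of a point $t_0$, it either vanishes near $t_0$ or is asymptotic to $a|t-t_0|^q$, with $a\ne0$ and $q\in\mathbb Q$.

The Euclidean projection $\Pi_K$ onto a polytope is a monotone map. It is affine on each member of a finite cover of $\mathbb R^d$ by polyhedra, namely the sums of the faces and their normal cones.

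A *motion* is a pair $x=(y,\dot y)$ with $\dot y$ Lipschitz and $\ddot y\in K$ a.e. It is an *$N$-spline* if its interval splits into at most $N$ intervals on each of which $\ddot y$ is a.e. affine. The motions on $J$ that start in $\Omega$ form a compact, convex, equi-Lipschitz subset of $C(J;\mathbb R^{2d})$. Let $S_\varepsilon$ consist of those with $g_i(y(t))\ge-\varepsilon$ for all $i$ and $t$.

**Lemma 1.** *If $x\in\Psi(u)$ and $\|u\|_{L^1}\le\varepsilon$, there is $\tilde x\in S_{C\varepsilon}$ with $\|x-\tilde x\|_A\le C\varepsilon$. In particular, $m_A(\varepsilon)\le C(1+\varepsilon)$.*

**Proof.** Let $\tilde x$ be the motion starting at $x(0)$ with acceleration $\Pi_K(\dot v)$. Both $|\dot v-\Pi_K(\dot v)|$ and $|\dot y-v|$ are at most $\sqrt d\,u$. Integration gives the estimate, and $\tilde x\in S_{C\varepsilon}$ follows from $y\in D$. The last assertion holds because the motions starting in $\Omega$ are bounded in $\|\cdot\|_A$. ∎

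**Lemma 2.** *Let $|n|=1$, and let $a$ be the only maximizer of $\langle n,\cdot\rangle$ on $K$. Let $x,\bar x$ be motions on $[t,t+h]$ with $\ddot{\bar y}=a$, and put $w=y-\bar y$. If $\varepsilon\ge0$ and $\langle n,w(t+h)\rangle\ge-\varepsilon$, then*
$$\int_t^{t+h}|\ddot w|\le C\bigl(\varepsilon+|w(t)|+h|\dot w(t)|\bigr)^{1/2},$$
*where $C$ depends only on $K$ and $n$.*

**Proof.** For some $\Gamma$, the inequality $|b-a|\le\Gamma\lang n,a-b\rangle$ holds at all vertices $b$ of $K$, and hence on $K$. With $f=|\ddot w|$, Taylor's formula gives
$$\int_t^{t+h}(t+h-s)f(s)\,ds\le\Gamma\bigl(\varepsilon+|w(t)|+h|\dot w(t)|\bigr).$$
Since $f\le\operatorname{diam}K$, we also have
$$\Bigl(\int_t^{t+h} f\Bigr)^2=2\int_t^{t+h} f(s)\Bigl(\int_s^{t+h}f\Bigr)ds\le2\operatorname{diam}K\int_t^{t+h}(t+h-s)f(s)\,ds.\qquad∎$$

## 4. The solution set of a convex inclusion

Repairing an approximate solution on successive short intervals could lose a power at each step. Convexity allows all the repairs to be made at once.

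**Theorem 1.** *Let $\Sigma_\varepsilon$, $0\le\varepsilon\le1$, be an increasing family of compact, equi-Lipschitz subsets of $C(J;\mathbb R^n)$, with $\bigcap_{\varepsilon>0}\Sigma_\varepsilon=\Sigma_0\ne\varnothing$. Assume that:*

*(i) $\Sigma_0$ is the set of all absolutely continuous solutions of $(x,\dot x)\in G(t)$ a.e., $x(0)\in\Omega_0$, where $\Omega_0$ and the sets $G(t)$ are convex;*

*(ii) the set*
$$\mathcal T=\{(\varepsilon,s,t,x(s),x(t)):\ 0\le\varepsilon\le1,\ s,t\in J,\ x\in\Sigma_\varepsilon\}$$
*is semialgebraic.*

*Then there are $C,\alpha>0$ such that $\operatorname{dist}_C(x,\Sigma_0)\le C\varepsilon^\alpha$ for all $\varepsilon\in[0,1]$ and $x\in\Sigma_\varepsilon$.*

**Proof.** By boundedness, it suffices to consider small $\varepsilon>0$.

*Step 1. Two finite-dimensional estimates.* The function
$$\varepsilon\mapsto\sup_{x\in\Sigma_\varepsilon}\ \sup_{s,t\in J}\ \min_{z\in\Sigma_0}\ \max\{|x(s)-z(s)|,\,|x(t)-z(t)|\}$$
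is definable from $\mathcal T$, so it is semialgebraic. By compactness it tends to zero with $\varepsilon$. By (S2), it is at most $\delta:=C\varepsilon^\beta$ for some $\beta>0$.

Next put
$$V(t)=\{a(t)-b(t):a,b\in\Sigma_0\}.$$
This set is compact, convex and symmetric. Let $\varrho(t)$ be the largest $\varrho\in[0,1]$ such that $\varrho w/|w|\in V(t)$ for every nonzero $w\in V(t)$. The function $\varrho$ is semialgebraic. It is positive, because $V(t)$ contains a ball about zero in its linear span. By (S2), there are a finite set $Z\supset\{0,T\}$ and $\mu\ge0$ such that
$$\varrho(t)\ge c\operatorname{dist}(t,Z)^\mu\qquad(t\in J\setminus Z). \tag{5}$$

*Step 2. A solution with small jumps.* Let $0<h\le1$. Take the partition $0=t_0<\dots<t_M=T$ whose interior points are the multiples of $h$ at distance at least $h$ from $Z$. Then $M\le C/h$, and the mesh is at most $Ch$.

Given $x\in\Sigma_\varepsilon$, choose $z^j\in\Sigma_0$ within $\delta$ of $x$ at $t_j$ and $t_{j+1}$. Let $w^0=z^j$ on $[t_j,t_{j+1})$, with the last interval closed. Then
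$$\sup_J|w^0-x|\le\delta+Ch.$$
For $0<j<M$, the jump $\Delta_j=z^j(t_j)-z^{j-1}(t_j)$ lies in $V(t_j)$ and has norm at most $2\delta$.

*Step 3. Cancellation of the jumps.* Put $\theta=2\delta/(ch^\mu)$, with $c$ from (5). Then $\Delta_j/\theta\in V(t_j)$, so
$$\Delta_j=\theta\bigl(a^j(t_j)-b^j(t_j)\bigr)\quad\text{for some }a^j,b^j\in\Sigma_0.$$
Let $w^j$ equal $a^j$ before $t_j$ and $b^j$ from $t_j$ on. Its only jump is $-\Delta_j/\theta$. Hence
$$z=\frac{w^0+\theta\sum_{j=1}^{M-1}w^j}{1+(M-1)\theta}$$
is continuous. On each interval of the partition it is a convex combination of solutions, so $z\in\Sigma_0$ by (i). Finally,
$$\|z-x\|_C\le\delta+Ch+CM\theta\le C\bigl(h+\varepsilon^\beta h^{-\mu-1}\bigr).$$
Take $h=\varepsilon^{\beta/(\mu+2)}$. ∎

## 5. The control of second order evolution inclusions

### 5.1. Motions between two walls

**Proposition 1.** *For every polytope $K\subset\mathbb R^d$ there is an integer $N$ with the following property. Let $0\le q\le\min\{2,d\}$, and let a motion on $[0,h]$ satisfy $y_i\ge0$ for $1\le i\le q$. Then some $N$-spline satisfies the same constraints and has the same states at $0$ and $h$.*

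**Proof.** Among the motions with these constraints and end states, exactly one minimizes $\int|\ddot y|^2$, by weak compactness and strict convexity. Denote it by $x=(y,\dot y)$. We show that it is an $N$-spline.

*Step 1. Penalization.* Write $s^-=\max\{-s,0\}$. Among all motions $z=(\zeta,\dot\zeta)$ starting at $x(0)$, let $x^j=(y^j,\dot y^j)$ minimize
$$\frac12\int_0^h|\ddot\zeta|^2+\frac j2\sum_{i\le q}\int_0^h(\zeta_i^-)^2+\frac j2|z(h)-x(h)|^2.$$
The minimum is at most $\frac12\int|\ddot y|^2$. Every weak cluster point of $\ddot y^j$ therefore defines an admissible motion whose energy does not exceed that of $x$. By uniqueness and the energy bound, $\ddot y^j\to\ddot y$ in $L^2$. Thus $x^j\to x$ uniformly.

The first order condition is $\ddot y^j=\Pi_K(p^j)$. Here $p_i^j$ is affine for $i>q$, and
$$p_i^j(t)=j\int_t^h(s-t)\,(y_i^j(s))^-\,ds+\text{an affine function}\qquad(i\le q).$$
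Consequently, for $i\le q$,
$$p_i^j\text{ is convex, and it is affine on every interval where }y_i^j\ge0. \tag{6}$$

*Step 2. The case $q=0$.* Now $p^j$ is affine, so $x^j$ is an $N_0$-spline with $N_0=N_0(K)$. Pass to a subsequence along which the breakpoints converge. On compact subintervals between the limiting breakpoints, $\ddot y$ is an $L^2$ limit of affine functions. Hence $x$ is an $N_0$-spline.

*Step 3. The number of excursions from a wall.* Let $q\ge1$. Call a component $(a,b)$ of $\{y_1>0\}$ an *excursion* if $0<a<b<h$. We bound the number of excursions in terms of $K$.

Both $y_1$ and $\dot y_1$ vanish at the ends of an excursion. It therefore contains points $\xi_0<\xi_1<\xi_2<\xi_3$ with
$$\dot y_1(\xi_0)<\dot y_1(\xi_1),\qquad \dot y_1(\xi_1)>\dot y_1(\xi_2),\qquad \dot y_1(\xi_2)<\dot y_1(\xi_3).$$
Fix finitely many excursions, and call their intervals $[\xi_0,\xi_3]$ *test intervals*. For large $j$, the same inequalities hold for $y^j$, and $y_1^j>0$ on all test intervals. Fix such a $j$ and write $p=p^j$. Let $\pi$ be the first coordinate of $\Pi_K$. On each test interval, $p_1$ is affine and $\pi(p(t))$ takes the signs $+,-,+$ in this order.

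In particular, $K$ has points whose first coordinates have both signs. Fix $p'=(p_2,\dots,p_d)$. The function $\pi(p_1,p')$ is nondecreasing in $p_1$. The inequality characterizing the projection gives
$$p_1\bigl(b_1-\pi(p_1,p')\bigr)\le C(p')\qquad(b\in K).$$
Hence $\pi(p_1,p')$ is positive for large positive $p_1$ and negative for large negative $p_1$. Thus
$$\chi(p')=\max\{p_1:\pi(p_1,p')\le0\}$$
is finite, and $\pi(p_1,p')>0$ if and only if $p_1>\chi(p')$.

The set $\{\pi\le0\}$ is a finite union of polyhedra. So $\chi$ is a maximum of finitely many functions, each equal to a minimum of finitely many affine functions on a polyhedron and to $-\infty$ elsewhere. It follows that there are affine functions $\ell_1,\dots,\ell_L$, depending only on $K$, such that $\chi$ is affine on each set where all their signs are constant.

At most one coordinate of $p'(t)$ fails to be affine, and that coordinate is convex. This is where $q\le2$ is used. Each $\ell_l(p'(t))$ is therefore convex or concave, so its sign is locally constant except at two points at most. These points cut $[0,h]$ into at most $2L+1$ intervals. On each of them,
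$$\psi(t):=p_1(t)-\chi(p'(t))=p_1(t)-\lambda p_2(t)+\text{an affine function}$$
for some constant $\lambda$. When $d=1$ we take $\lambda=0$.

On every test interval, $\psi$ is successively positive, nonpositive and positive. Consider one interval of the subdivision.

- If $\lambda\ge0$, then by (6) $\psi$ is concave on any test interval contained in it. This contradicts the sign pattern, so it contains no test interval.
- If $\lambda<0$, then $\psi$ is convex throughout it. The set $\{\psi\le0\}$ is connected there, so it contains at most one test interval.

At most $2L$ further test intervals contain a subdivision point. Hence there are at most $4L+1$ excursions. When $q=2$, the same argument applies to $y_2$.

*Step 4. Conclusion.* By Step 3, a bounded number of points cut $[0,h]$ into open intervals $I$ on which each $y_i$, $i\le q$, is either positive or identically zero. For such an $I$, let $K'$ consist of the points of $K$ whose $i$-th coordinate is zero for every $i\le q$ with $y_i\equiv0$ on $I$.

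Let $I'\subset I$ be a compact interval. Let $\hat x$ be a motion on $I'$ with acceleration in $K'$ and the same end states as $x$. For small $\lambda>0$, replacing $x$ on $I'$ by $(1-\lambda)x+\lambda\hat x$ preserves the constraints. By convexity, $x|_{I'}$ therefore minimizes the energy for the polytope $K'$ with no walls.

By Step 2, $x|_{I'}$ is an $N_0(K')$-spline. This bound is independent of $I'$, so it also holds on $I$. There are at most four possible polytopes $K'$, which completes the proof. ∎

### 5.2. Hölder well-posedness of the inclusion

**Theorem 2.** *Under the assumptions of Section 2 and condition (W), there are $C,\alpha>0$ such that, for $0\le\varepsilon\le1$,*
$$\sup_{x\in S_\varepsilon}\operatorname{dist}_C(x,S)\le C\varepsilon^\alpha,\qquad m_C(\varepsilon)\le C\varepsilon^\alpha.$$
*In particular, these estimates hold for every solvable problem with $d\le2$.*

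**Proof.** Let $\bar x$ be given by (W). Two distinct facets with a common point have independent normals. By compactness, there are $c_0>0$, a subdivision of $J$ into finitely many closed intervals $J_l$, and index sets $A_l$ with these properties:

- $A_l$ has at most two elements, and the corresponding normals are independent;
- $g_i(\bar y(t))\ge c_0$ for $t\in J_l$ and $i\notin A_l$.

Let $\Sigma_\varepsilon\supset S_\varepsilon$ be the set of motions that start in $\Omega$ and satisfy $g_i(y)\ge-\varepsilon$ on $J_l$ for $i\in A_l$. The hypotheses of Theorem 1 other than (ii) are immediate.

To check (ii), take $x\in\Sigma_\varepsilon$ and $s,t\in J$. Cut $J$ at $s$, at $t$ and at the ends of the $J_l$. On a piece contained in $J_l$, use affine coordinates whose first members are the functions $g_i+\varepsilon$, $i\in A_l$. Their linear part can be chosen to depend only on $l$, so only finitely many linear images of $K$ occur.

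Apply Proposition 1 on every piece. This gives an $N$-spline in $\Sigma_\varepsilon$ that agrees with $x$ at $s$ and $t$, with $N$ independent of $x,\varepsilon,s,t$. Such a spline is specified by finitely many breakpoints and coefficients, and membership in $\Sigma_\varepsilon$ is a first order condition on them. By (S1), $\mathcal T$ is semialgebraic.

Now let $x\in S_\varepsilon$. Theorem 1 gives $z\in\Sigma_0$ with $\|z-x\|_C\le\delta:=C\varepsilon^\alpha$, where we may assume $\alpha\le1$. The motion $z$ violates the omitted constraints by at most $\varepsilon+\delta$. As in Robinson (1975), mix it with a solution that satisfies them strictly:
$$(1-\lambda)z+\lambda\bar x\in S,\qquad\lambda=\frac{\varepsilon+\delta}{c_0+\varepsilon+\delta}.$$
This solution is within $C\varepsilon^\alpha$ of $x$. The bound for $m_C$ follows from Lemma 1. ∎

**Remark.** The uniform norm cannot be replaced by $\|\cdot\|_A$, even in the plane. Take $T=1$, $D=[0,1]^2$ and $\Omega=\{0\}$, and let $K$ be the segment joining $(1,-1)$ to $(-1,1)$. Then $S=\{0\}$. Put $\zeta(t)=\varepsilon^2(1-\cos(t/\varepsilon))$, so that $0\le\zeta(t)\le\varepsilon t$. For $0<\varepsilon\le1/2$, the state
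$$y=(\zeta,-\zeta)+\varepsilon t\mathbf 1,\qquad v=(\dot\zeta,-\dot\zeta)$$
belongs to $\Psi(u)$ with $u\equiv\varepsilon$. Its $A$-norm is at least $\int_0^1|\cos(t/\varepsilon)|\,dt$, which tends to $2/\pi$.

### 5.3. The exponent in the plane

**Theorem 3.** *For every $N\ge1$ there are data with $d=2$ for which $S$ is a singleton and*
$$m_C(\varepsilon)\asymp m_A(\varepsilon)\asymp\varepsilon^{2^{-N}}\qquad(\varepsilon\to0).$$

**Proof.** Put $\theta=\pi/(2N+2)$ and
$$f_k=(\cos k\theta,\sin k\theta),\qquad n_k=(-\sin k\theta,\cos k\theta),\qquad K=\operatorname{conv}\{n_1,\dots,n_{N+1}\}.$$
Let $t_0=0$, $t_k-t_{k-1}=(\cos\theta)^{k-1}\sin\theta$, $T=t_N$ and $\Omega=\{(0,f_0)\}$. Let $\bar x$ start in $\Omega$ and have acceleration $n_k$ on $(t_{k-1},t_k)$. Since $f_{k-1}=\cos\theta\,f_k-\sin\theta\,n_k$, we get $\dot{\bar y}(t_k)=(\cos\theta)^kf_k$.

For $1\le k\le N$, define $g_k(y)=\langle n_k,y-\bar y(t_k)\rangle$. The function $g_k(\bar y(t))$ and its derivative vanish at $t_k$, and its second derivative is at least $2c_0:=\cos N\theta>0$. Thus
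$$g_k(\bar y(t))\ge c_0(t-t_k)^2. \tag{7}$$
Let $D$ be the intersection of the half-planes $\{g_k\ge0\}$ with a square that contains $\bar y(J)$ in its interior.

Let $x\in S_\varepsilon$. Applying Lemma 2 on the $N$ intervals in turn gives $\|x-\bar x\|_A\le C\varepsilon^{2^{-N}}$. This proves $S=\{\bar x\}$ and, with Lemma 1, the upper bound.

For the lower bound, advance each change of acceleration slightly. With $\lambda>0$ to be chosen, put
$$s_0=\varepsilon,\qquad s_k=\lambda\sqrt{s_{k-1}},\qquad\phi_k(t)=\int_{t_k-s_k}^{t_k}(t-s)_+\,ds,$$
$$y=\bar y+\tfrac12\varepsilon t^2n_1+\sum_{k=1}^N\phi_k\,(n_{k+1}-n_k).$$
For small $\varepsilon$ we have $\ddot y\in K+\varepsilon n_1$. We check that $y\in D$.

Let $\delta$ be half the length of the shortest interval $(t_{k-1},t_k)$. Since $y\to\bar y$ uniformly, (7) leaves only the inequality $g_k(y(t))\ge0$ for $|t-t_k|\le\delta$. At such times, the contributions to $\langle n_k,y-\bar y\rangle$ are as follows.

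- The terms of index greater than $k$ vanish.
- The term of index $k-1$ is at least $c_1s_{k-1}$. For $k=1$, this is the term $\frac12\varepsilon t^2$.
- The terms before that, if any, are $o(s_{k-1})$.
- The term of index $k$ is at least $-\phi_k$, and
$$\phi_k(t)\le s_k(|t-t_k|+s_k)\le c_0(t-t_k)^2+C_1s_k^2.$$

The constants $c_1,C_1>0$ do not depend on $\lambda$. By (7),
$$g_k(y(t))\ge\bigl(c_1-C_1\lambda^2-o(1)\bigr)s_{k-1}.$$
Fix $\lambda$ with $C_1\lambda^2<c_1$. For small $\varepsilon$, the state $(y,\dot y)$ then belongs to $\Psi(u)$ with $u\equiv\varepsilon$, and
$$|\dot y(T)-\dot{\bar y}(T)|\ge cs_N\asymp\varepsilon^{2^{-N}}.\qquad∎$$

### 5.4. Three walls

**Theorem 4.** *Let $\gamma>0$. There are a cube $D$ and a tetrahedron $K$ in $\mathbb R^3$, a singleton $\Omega$ and a horizon $T$ such that:*

*(i) $S$ is a singleton. Its element lies on at most one wall at each time $t<T$, and it reaches a vertex of $D$ at time $T$.*

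*(ii) As $\varepsilon\to0$,*
$$m_C(\varepsilon)\asymp m_A(\varepsilon)\asymp(\log1/\varepsilon)^{-\gamma}.$$

*The same moduli occur in every dimension $d\ge3$.*

**Proof.** *Step 1. The data.* Put
$$\rho=2^{-\gamma},\qquad\eta=\tfrac18\rho^3(1-\rho^3),\qquad\kappa=1-\eta-\rho^3.$$
Since $\kappa\ge(1-\rho^3)/2$, we have
$$0<\eta\le\min\{\rho^3,\ \kappa\rho^2/4,\ 1/8\}. \tag{8}$$
Coordinates in $\mathbb R^3$ are indexed modulo $3$. Define $a^k=a^{k+3}$ and $a^*$ by
$$a^k_k=1,\qquad a^k_{k+1}=-\rho-\rho^2,\qquad a^k_{k+2}=\rho^3,\qquad a^*=(1-\eta)\mathbf 1.$$
Let $K=\operatorname{conv}\{a^0,a^1,a^2,a^*\}$. The $k$-th coordinate is maximized on $K$ only at $a^k$.

Put $h_k=\rho^k$, $t_0=0$, $t_{k+1}=t_k+h_k$, $I_k=[t_k,t_{k+1}]$ and $T=1/(1-\rho)$. Let $\bar x$ have acceleration $a^k$ on $I_k$. Choose its initial state so that the following formulas hold at time $t_k$ for $k=0$:
$$(\bar y_k,\dot{\bar y}_k)=(\tfrac12h_k^2,-h_k),\quad(\bar y_{k+1},\dot{\bar y}_{k+1})=(\tfrac12\rho h_k^2,\rho^2h_k),\quad(\bar y_{k+2},\dot{\bar y}_{k+2})=(0,0). \tag{9}$$
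Integration over $I_k$ turns these three pairs into
$$(0,0),\qquad(\tfrac12\rho^2h_k^2,-\rho h_k),\qquad(\tfrac12\rho^3h_k^2,\rho^3h_k).$$
Hence (9) holds for all $k$, and $\bar x(T)=0$. On $I_k$ we have
$$\bar y_k=\tfrac12(t_{k+1}-t)^2,\qquad\bar y_{k+2}=\tfrac12\rho^3(t-t_k)^2, \tag{10}$$
while $\bar y_{k+1}$ is concave with positive end values.

Let $\Omega=\{\bar x(0)\}$ and $D=[0,\Lambda]^3$. Choose $\Lambda$ so large that no trajectory starting in $\Omega$ with acceleration in $K+B$ reaches an upper face. Then $\bar x\in S$, and its contacts are as stated in (i).

*Step 2. Uniqueness and the upper bound.* Let $x\in S_\varepsilon$, put $w=y-\bar y$, and define
$$e_k=h_k^{-2}\bigl(\varepsilon+|w(t_k)|+h_k|\dot w(t_k)|\bigr),\qquad\text{so that }e_0=\varepsilon.$$
Since $\bar y_k(t_{k+1})=0$, Lemma 2 and integration give
$$\int_{I_k}|\ddot w|\le Ch_k\sqrt{e_k},\qquad e_{k+1}\le2\rho^{-2}\bigl(e_k+C\sqrt{e_k}\bigr). \tag{11}$$
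For $\varepsilon=0$ this proves $S=\{\bar x\}$.

Choose $C_1\ge2$ such that $e_{k+1}\le C_1\sqrt{e_k}$ whenever $e_k\le1$. For small $\varepsilon>0$, let $m$ be the largest integer with $C_1^2\varepsilon^{2^{-m}}\le1$. Then $2^m\asymp\log1/\varepsilon$. Induction gives, for $k\le m$,
$$e_k\le C_1^2\varepsilon^{2^{-k}},\qquad\text{and hence}\qquad\sqrt{e_k}\le C_1\,2^{-2^{m-k}}.$$
Use (11) for $k\le m$, and $|\ddot w|\le\operatorname{diam}K$ afterwards. We obtain
$$\int_J|\ddot w|\le C\rho^m\Bigl(1+\sum_{l\ge0}\rho^{-l}2^{-2^l}\Bigr)\le C(\log1/\varepsilon)^{-\gamma}.$$
Lemma 1 gives the upper bound for $m_A$.

*Step 3. An approximate solution.* Let $0<\varepsilon\le1/4$, and put
$$\sigma_k=\varepsilon^{2^{-k-1}},\qquad s_k=\sigma_kh_k,\qquad P_k=[t_{k+1}-s_k,\,t_{k+1}].$$
Thus $\sigma_{k+1}^2=\sigma_k$. Let $x$ be the motion starting in $\Omega$ with acceleration $a^*$ on every $P_k$ and $a^k$ on $I_k\setminus P_k$. Then
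$$y=\bar y+\sum_{k\ge0}\phi_k\,(a^*-a^k),\qquad\phi_k(t)=\int_{P_k}(t-s)_+\,ds.$$
The $k$-th coordinate of $a^*-a^k$ is $-\eta$, and the other two are at least $\kappa$. With $\phi_{-1}=0$, it follows that
$$y_i\ge\bar y_i+\sum_{k\equiv i\ (\mathrm{mod}\ 3)}W_k,\qquad W_k=\kappa\phi_{k-1}-\eta\phi_k+\kappa\phi_{k+1}. \tag{12}$$

We claim that, for $k\ge1$,
$$W_k\ge0\ \text{ outside }I_{k+1},\qquad\bar y_k+W_k\ge0\ \text{ on }I_{k+1}. \tag{13}$$
Before $P_k$ this holds because $\phi_k=0$. Three ranges of time remain.

(a) Let $t\in P_k$. Then $t-t_{k+1}+s_k\le\sigma_k(t-t_k)$, so
$$\phi_k(t)\le\tfrac12\sigma_k^2h_k(t-t_k)\le s_{k-1}(t-t_k)\le\phi_{k-1}(t).$$
Since $\eta\le\kappa$, we get $W_k(t)\ge0$.

(b) Let $t=t_{k+1}+\xi\in I_{k+1}$. By (8) and (10),
$$\eta\phi_k(t)=\eta\bigl(\tfrac12s_k^2+s_k\xi\bigr)\le\eta s_k^2+\tfrac12\rho^3\xi^2=\eta s_k^2+\bar y_k(t).$$
Also $\phi_{k-1}(t)\ge s_{k-1}h_k\ge s_k^2$. Hence $\bar y_k(t)+W_k(t)\ge0$.

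(c) For $t\ge t_{k+2}$, the function $\kappa\phi_{k+1}-\eta\phi_k$ is affine. By (8), its value at $t_{k+2}$ is
$$\tfrac12\kappa s_{k+1}^2-\eta\bigl(\tfrac12s_k^2+s_kh_{k+1}\bigr)\ge\tfrac12(\kappa\rho^2-3\eta)\sigma_kh_k^2\ge0.$$
Its slope is $\kappa s_{k+1}-\eta s_k\ge(\kappa\rho-\eta)s_k\ge0$. This proves (13).

For $k=0$, part (c) is unchanged. On $P_0\cup I_1$, the missing term $\phi_{-1}$ causes a deficit of at most $\eta s_0^2=\eta\varepsilon\le\varepsilon/8$. These times satisfy $t\ge1/2$.

For fixed $i$, the intervals $I_{k+1}$ with $k\equiv i$ are disjoint. Therefore (12) and (13) show that
$$\hat y=y+\tfrac12\varepsilon t^2\mathbf 1$$
has nonnegative coordinates. Its acceleration lies in $K+\varepsilon\mathbf 1$. Hence $\hat x=(\hat y,\dot{\hat y})$ belongs to $\Psi(u)$ with $u\equiv\varepsilon$.

*Step 4. The lower bound.* Let $k$ be the least nonnegative integer with $2^{k+1}\ge\log1/\varepsilon$. Then $\sigma_k\ge e^{-1}$ and $2^k\le\log1/\varepsilon$. The coordinates of each $a^*-a^l$ have sum at least $2\kappa-\eta\ge\kappa$. Since $\bar x(T)=0$,
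$$\langle\mathbf 1,\dot{\hat y}(T)\rangle\ge\kappa s_k\ge\frac\kappa e(\log1/\varepsilon)^{-\gamma}. \tag{14}$$
This gives the lower bound for $m_C$.

For $d>3$, use $D\times[-1,1]^{d-3}$ and $K\times\{0\}$, with the additional coordinates starting at rest at the origin. ∎

For $\gamma=1$ all the data are rational. The horizon is $T=2$, and the vertices of $K$ are $\frac{505}{512}\mathbf 1$ and the cyclic permutations of $(1,-\frac34,\frac18)$.

## 6. The optimal control problem

Let $\varphi$ be convex and Lipschitz on $C(J;\mathbb R^{2d})$, and put $\mathcal F(x)=\{u\in L^1:x\in\Psi(u)\}$. Minimizing $\varphi$ on $S$ then has the $P_{\mathcal F}$ format of Mokhtar-Kharroubi (2023, Section 6.2):
$$\inf\{\varphi(x):0\in\mathcal F(x)\}.$$
Its dual function is
$$\Theta(p)=\inf\Bigl\{\varphi(x)+\int_Jpu:\ x\in\Psi(u)\Bigr\},\qquad p\in L^\infty.$$
The interiority condition used there to obtain a dual solution is not satisfied. We measure instead the gap left by multipliers of a given size:
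$$\operatorname{gap}(M)=\min_S\varphi-\sup_{\|p\|_\infty\le M}\Theta(p)\ \ge0.$$

**Proposition 2.** *(i) Under (W), there is $\beta>0$ such that $\operatorname{gap}(M)\le CM^{-\beta}$ for large $M$.*

*(ii) For the three-dimensional data of Theorem 4 and $\varphi(y,v)=-\langle\mathbf 1,v(T)\rangle$,*
$$\operatorname{gap}(M)\asymp(\log M)^{-\gamma}\qquad(M\to\infty).$$
*In this case the dual has no solution, and reducing the gap to a small $\delta>0$ requires a multiplier of norm at least $\exp(c\delta^{-1/\gamma})$.*

**Proof.** Admissible controls are nonnegative, so the supremum is attained at $p\equiv M$. If $L$ is the Lipschitz constant of $\varphi$, then
$$\operatorname{gap}(M)\le\sup_{\varepsilon\ge0}\bigl(Lm_C(\varepsilon)-M\varepsilon\bigr). \tag{15}$$

(i) Theorem 2 and Lemma 1 give $m_C(\varepsilon)\le C(\varepsilon^\alpha+\varepsilon)$, where we may take $\alpha<1$. Then (15) gives the assertion with $\beta=\alpha/(1-\alpha)$.

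(ii) For large $M$, Lemma 1 shows that $Lm_C(\varepsilon)-M\varepsilon<0$ when $\varepsilon\ge M^{-1/2}$. For smaller $\varepsilon$, Theorem 4 bounds this expression by $C(\log M)^{-\gamma}$. Conversely, use the state $\hat x$ of Theorem 4 with $u\equiv M^{-2}$. By (14),
$$\operatorname{gap}(M)\ge c(\log M)^{-\gamma}-T/M.\qquad∎$$
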